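\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathbf i}
\renewcommand{\d}{\mathrm d}
\newcommand{\dd}{\delta}
\newcommand{\vv}{\varepsilon}
\newcommand{\nn}{\nabla}
\newcommand{\Law}{\mathscr L}
\newcommand{\dv}{\operatorname{div}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\def\<{\langle}
\def\>{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

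\begin{document}\allowdisplaybreaks

\title[Volume-uniform entropy bounds of modified EM schemes]{Volume-uniform entropy bounds of modified EM schemes for finite-range lattice systems without mixing assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Euler-type schemes for Langevin dynamics on $N$ sites of $\Z^D$. The interaction has finite range and bounded second derivatives. The spins are periodic, or are confined by semi-convex on-site potentials of polynomial growth which dominate the interaction in the sense of a Lyapunov condition. No convexity, high-temperature or mixing assumption is made. For bounded initial moments, a small step size $\dd$ and any time $t\ge1$, the relative entropy per site of a sitewise tamed Euler scheme with respect to the Gibbs measure is at most $C(\log(2+t\wedge\dd^{-1}))^{-1/D}$, with $C$ independent of $N$. For Lipschitz forces, the kinetic Euler scheme obeys the same bound up to a Wasserstein error of order $\sqrt\dd$ per site. We then show that no power of $\dd$ can replace the logarithm for rotors in dimension $D\ge3$. For every small $\dd$ we construct a system of $O(\log^4(1/\dd))$ rotors, with interactions of range two and derivative bounds independent of $\dd$, for which the invariant law of the plain overdamped Euler scheme is at total variation distance at least a universal constant from the Gibbs measure.
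\end{abstract}

\maketitle

\section{Background and main results}

The long-time error of Euler-type schemes is well understood when the underlying SDE forgets its initial value at a known speed. For a fixed smooth ergodic equation, the invariant measure of the Euler--Maruyama (EM for short) scheme has a bias of order one in the step size \cite{TT}. Non-asymptotic bounds follow from couplings when the drift is dissipative at infinity \cite{EM}, and from entropy estimates under a log-Sobolev inequality \cite{VW}. Super-linear drifts are reached by taming \cite{BDMS,NMZ}; see \cite{CCHT,Jin} for recent work on the kinetic case.

Bao, Hao and Ren \cite{BHR} replaced dissipativity at infinity by a Lyapunov condition, both for modified EM schemes and for a kinetic Langevin sampler, with the aim of supporting sampling in high dimension. The bounds in \cite[Theorems 1.6 and 1.10]{BHR} display a power of the dimension $d$. Their prefactors, however, contain the inverse of a contraction rate. The rate in \cite[Remark 1.3]{BHR} is exponentially small in the squared diameter of a sublevel set of the Lyapunov function, hence in $d$. So these bounds call for a step size which is exponentially small in $d$.

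Dimension-free bounds on the bias of local or averaged observables are available in \cite{CCNW,DE,LZ}. They rest on contraction properties or functional inequalities which hold uniformly in the dimension. Without such an input, the relative Fisher information of the scheme is known to become small \cite{BCESZ}, targets with few modes can be sampled from a data-based initial law \cite{KLV}, and finite Markov chains admit perturbation bounds which do not involve the spectral gap \cite{OC,TVW}. None of these results controls the bias for a large lattice system at low temperature. There the mixing time may diverge with the volume, and there may be exponentially many metastable states.

Such systems are nevertheless simulated with a step size that does not depend on the volume. This raises two questions. Does a Lyapunov condition alone justify the practice? If so, does the bias still decay like a power of the step size? For finite-range interactions, with the error measured by the relative entropy per site, we answer the first question positively. We answer the second negatively for rotors on $\Z^D$, $D\ge3$.

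\subsection{Non-asymptotic entropy bound: non-degenerate case}

Let $\Lambda\subset\Z^D$ be a set of $N$ sites. The spin space $E$ is $\R^p$ or $\T^p$, where $\T=\R/2\pi\Z$; on a torus, $|x|$ is the distance to $0$. On $E^\Lambda$ we consider
\[
U(x)=\sum_{i\in\Lambda}V_i(x_i)+\Phi(x),\qquad \pi(\d x)\propto\e^{-U(x)}\,\d x,
\]
and the SDE
\begin{equation}\label{sde}
\d X_t=-\nn U(X_t)\,\d t+\sqrt2\,\d W_t .
\end{equation}
We assume that, for some $K\ge1$, $q\ge0$ and an integer $r\ge1$:
\begin{enumerate}
\item[$({\bf H}_1)$] $\Phi$ is $C^2$, $|\nn_i\Phi(0)|\le K$ and $\|\nn_i\nn_j\Phi\|_{\rm op}\le J_{ij}$, where the constants $J_{ij}=J_{ji}$ vanish for $|i-j|_\infty>r$ and $\kappa:=\max_i\sum_jJ_{ij}\le K$.
\item[$({\bf H}_2)$] If $E=\T^p$, then $V_i=0$ and $q=0$. If $E=\R^p$, then $V_i$ is $C^2$ and, with $a:=\kappa+1/K$, for all $z\in\R^p$,
\begin{gather*}
\nn^2V_i(z)\ge-K,\qquad |\nn V_i(0)|+\|\nn^2V_i(z)\|_{\rm op}\le K(1+|z|)^q,\\
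\<z,\nn V_i(z)\>\ge a|z|^2-K .
\end{gather*}
\end{enumerate}
For $\dd>0$ and $t_\dd:=\lfloor t/\dd\rfloor\dd$, the modified EM scheme is
\begin{equation}\label{em}
\d X^{(\dd)}_t=b^{(\dd)}(X^{(\dd)}_{t_\dd})\,\d t+\sqrt2\,\d W_t,\qquad b^{(\dd)}_i(x):=-G_i(x_i)-\nn_i\Phi(x).
\end{equation}
If $q=0$ we take $G_i=\nn V_i$, which gives the plain EM scheme. If $q>0$ we take
\[
G_i(z)=az+\frac{\nn V_i(z)-az}{(1+\dd^{1/2}|z|^{2q})^{1/2}} .
\]

\begin{remark}
\begin{enumerate}
\item[(i)] The assumptions cover the Ginzburg--Landau potential
\[
\beta\sum_i\big(\tfrac14|x_i|^4-\tfrac12|x_i|^2-\<h_i,x_i\>\big)+\beta\sum_{i\sim j}c_{ij}|x_i-x_j|^2
\]
for every $\beta>0$ and all bounded $h_i,c_{ij}$, of any sign. They also cover XY models with bounded disorder. Periodic boundary conditions are included by the folding described in Section \ref{sec3}.
\item[(ii)] $G_i$ is the modified taming of \cite{BHR} with $\theta=1/4$. As in the coordinate-wise scheme of \cite{BDMS}, it acts site by site, because $|x|$ is of order $\sqrt N$.
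\end{enumerate}
\end{remark}

Write $H(\cdot|\cdot)$ for the relative entropy, $\W_2$ for the $L^2$-Wasserstein distance and $\Law_\xi$ for the law of $\xi$. Set
\[
\mathcal R(\dd,t):=\big(\log(2+t\wedge\dd^{-1})\big)^{-1/D_*},\qquad
D_*:=\begin{cases}D,&E=\R^p,\\(D-1)\vee1,&E=\T^p.\end{cases}
\]

\begin{theorem}\label{thm1}
Assume $({\bf H}_1)$, $({\bf H}_2)$ and $\max_i\E|X^{(\dd)}_{0,i}|^{6q+2}\le K$. There exist $C,\dd_0>0$, depending only on $D,p,q,r,K$, such that for all $\dd\in(0,\dd_0]$ and $t\ge1$,
\begin{equation}\label{up}
H\big(\Law_{X^{(\dd)}_t}\big|\pi\big)\le CN\mathcal R(\dd,t).
\end{equation}
Moreover, the chain $(X^{(\dd)}_{k\dd})_{k\ge0}$ has a unique invariant probability measure $\pi^{(\dd)}$, and $H(\pi^{(\dd)}|\pi)\le CN(\log(1/\dd))^{-1/D_*}$.
\end{theorem}

The proof is a quantitative form of the free-energy argument of Holley \cite{Hol} and Holley--Stroock \cite{HS}, according to which translation-invariant stationary states of the exact dynamics are Gibbs states.

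\subsection{Non-asymptotic entropy bound: degenerate case}

The kinetic Langevin SDE
\begin{equation}\label{ksde}
\d X_t=Y_t\,\d t,\qquad \d Y_t=-(\nn U(X_t)+Y_t)\,\d t+\sqrt2\,\d W_t
\end{equation}
preserves $\pi\otimes\mathcal N$, where $\mathcal N$ is the standard Gaussian law on $(\R^p)^\Lambda$. Up to the normalisation of the noise, the sampler of \cite[Theorem 1.10]{BHR} is
\begin{equation}\label{kem}
\d X^{(\dd)}_t=Y^{(\dd)}_{t_\dd}\,\d t,\qquad \d Y^{(\dd)}_t=-\big(\nn U(X^{(\dd)}_{t_\dd})+Y^{(\dd)}_{t_\dd}\big)\,\d t+\sqrt2\,\d W_t .
\end{equation}

\begin{theorem}\label{thm2}
Assume $({\bf H}_1)$, $({\bf H}_2)$ with $q=0$, and $\E(|X^{(\dd)}_0|^2+|Y^{(\dd)}_0|^2)\le KN$. There exist $C,\dd_0>0$, depending only on $D,p,r,K$, such that for all $\dd\in(0,\dd_0]$ and $t\ge2$ some probability measure $\alpha_t$ satisfies
\[
\W_2\big(\Law_{(X^{(\dd)}_t,Y^{(\dd)}_t)},\alpha_t\big)^2\le C\dd N,\qquad H(\alpha_t|\pi\otimes\mathcal N)\le CN\mathcal R(\dd,t).
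\]
\end{theorem}

Apart from the initial moment, the scheme enters the proof only through its mean-square error per site over time intervals of length two. Lemma \ref{iter} therefore applies to any integrator for which this error is small uniformly in time and volume.

\subsection{Application to thermodynamic averages}

Call $A:E^\Lambda\to\R$ \emph{intensive} if it is $N^{-1/2}$-Lipschitz. Up to a constant factor, this includes the spatial average of any local Lipschitz observable. Its pressure is $\mathcal P_\Lambda(h):=N^{-1}\log\pi(\e^{hNA})$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm1} or Theorem \ref{thm2}, for every intensive $A$, $h>0$ and $t\ge2$,
\[
-\frac{\mathcal P_\Lambda(-h)+C\mathcal R(\dd,t)}h-C\sqrt\dd\le\E A(X^{(\dd)}_t)\le\frac{\mathcal P_\Lambda(h)+C\mathcal R(\dd,t)}h+C\sqrt\dd .
\]
In particular, consider a sequence of systems and intensive observables with the same $D,p,q,r,K$, along which $\mathcal P_\Lambda$ converges near $0$ to a function $\mathcal P$ that is differentiable at $0$. Then $\E A(X^{(\dd)}_t)\to\mathcal P'(0)$ whenever $\dd\to0$ and $t\to\infty$ along the sequence, at any relative speeds.
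\end{corollary}

\begin{proof}
For any probability measure $\alpha$ on $E^\Lambda$, the entropy inequality gives $\pm hN\alpha(A)\le N\mathcal P_\Lambda(\pm h)+H(\alpha|\pi)$. Take $\alpha=\Law_{X^{(\dd)}_t}$ in the first case. In the second case take the position marginal of $\alpha_t$, and use $|\alpha(A)-\E A(X^{(\dd)}_t)|\le C\sqrt\dd$. For the last assertion, pass to the limit and then let $h\to0$.
\end{proof}

\subsection{A logarithmic lower bound}

The rate in Theorem \ref{thm1} is far from the classical order one. The next theorem shows that a logarithm cannot be avoided, even without taming and with bounds on derivatives of all orders.

\begin{theorem}\label{thm3}
There exist positive universal constants $c,C,\dd_0,K_1,K_2,\dots$ with the following property. For every $\dd\in(0,\dd_0]$ there are a set $\Lambda\subset\Z^3$ with $N\le C\log^4(1/\dd)$ and a smooth potential $U$ on $\T^\Lambda$, made of one-site terms and pair terms of range two, whose partial derivatives of order $k$ are bounded by $K_k$ for every $k\ge1$, such that the plain EM scheme \eqref{em} behaves as follows.
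\begin{enumerate}
\item[(i)] If $\Law_{X^{(\dd)}_0}=\pi$, then $|\E A(X^{(\dd)}_t)-\pi(A)|\ge c$ for some grid time $t\le\dd^{-4}$ and some observable $A(x)=N^{-1}\sum_{i\in B}f(x_i)$, where $B\subset\Lambda$ and $f:\T\to[-1,1]$ is $1$-Lipschitz.
\item[(ii)] $\|\pi^{(\dd)}-\pi\|_{\rm var}\ge c$ and $H(\pi^{(\dd)}|\pi)\ge c$.
\end{enumerate}
\end{theorem}

Non-interacting copies of this system give arbitrarily large examples. Thus, for $D\ge3$, $E=\T$, $r=2$, a sufficiently large fixed $K$, every $N_0$ and all small $\dd$, Theorems \ref{thm1} and \ref{thm3} yield
\begin{equation}\label{two}
\frac{c}{(\log(1/\dd))^{4}}\le\sup_{N\ge N_0,\ \Lambda,\ U}\frac{H(\pi^{(\dd)}|\pi)}N\le\frac{C}{(\log(1/\dd))^{1/(D-1)}},
\end{equation}
where the supremum runs over all systems satisfying $({\bf H}_1)$ and $({\bf H}_2)$.

\begin{remark}
\begin{enumerate}
\item[(i)] To first order in $\dd$, the EM scheme samples a Gibbs measure with a locally modified potential; this goes back at least to \cite{Bat}. At order $\dd^2$ it also exerts a non-gradient force, which turns a rotor in an asymmetric periodic potential like a ratchet \cite{Rei}. We multiply this torque by $2^n\approx\dd^{-2}$ with a train of $n$ gears. Each gear is an ordered XY block of polylogarithmic size, so that it does not slip at a fixed temperature. The train has an exponentially modulated symmetry in the sense of \cite{SLRP}.
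\item[(ii)] The exponents in \eqref{two} do not match. The lower bound is proved only for rotors, for $D\ge3$ and for the overdamped EM scheme, and the example depends on $\dd$. Theorem \ref{thm2} does not cover super-linear forces. Finally, a small entropy per site does not determine the weights of coexisting phases, and Theorem \ref{thm3}(i) shows that the scheme can get them wrong.
\end{enumerate}
\end{remark}

Section \ref{sec2} establishes a defective log-Sobolev inequality with a small defect per site (Lemma \ref{dlsi}) and combines it with a coupling by change of measure (Lemma \ref{coup}) to prove Theorems \ref{thm1} and \ref{thm2}. Section \ref{sec3} constructs the gear train, shows that it is rigid (Lemma \ref{rigid}), computes the current generated by the scheme (Lemma \ref{current}) and proves Theorem \ref{thm3}.

\section{Proofs of Theorem \ref{thm1} and Theorem \ref{thm2}}\label{sec2}

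In this section, $C$ depends only on $D,p,q,r,K$. Let $I(\mu|\nu):=4\int|\nn\sqrt{\d\mu/\d\nu}|^2\,\d\nu$ be the Fisher information. We use three classical facts; see \cite[Corollary 20.13]{Vil} and \cite[Sections 5.1 and 5.2]{BGL}.
\begin{enumerate}
\item[(a)] (HWI inequality.) If $\nu\propto\e^{-\mathcal U}$ on $\R^k$ or $\T^k$ with $\nn^2\mathcal U\ge-C_0$, and $\mu,\nu$ have second moments, then $H(\mu|\nu)\le\W_2(\mu,\nu)\sqrt{I(\mu|\nu)}+\frac12C_0\W_2(\mu,\nu)^2$.
\item[(b)] (Tightening.) If $H(\cdot|\nu)\le c_1I(\cdot|\nu)+c_2$ and $\nu$ has Poincar\'e constant $C_P$, then $H(\cdot|\nu)\le(c_1+(c_2+2)C_P)I(\cdot|\nu)$.
\item[(c)] (Tensorisation.) Inequalities $H\le c_1I+c_2$ pass to product measures, with the largest $c_1$ and the sum of the $c_2$.
\end{enumerate}

\subsection{A defective log-Sobolev inequality}

For $B\subset\Lambda$, let $\partial B$ be the set of sites of $\Lambda\setminus B$ within distance $r$ of $B$. For a probability measure $\mu$ on $E^\Lambda$, let $\mu_B$ be its marginal on $E^B$, and let $\mu^\omega_B$ be its conditional law on $E^B$ given $x=\omega$ outside $B$. The first lemma collects bounds of a known type; compare \cite{RRT} for real spins and \cite{Mar} for the surface-order estimate.

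\begin{lemma}\label{box}
Let $n=|B|+|\omega_{\partial B}|^2$ and $\nu=\pi^\omega_B$. For every probability measure $\mu$ on $E^B$,
\begin{equation}\label{crude}
\mu(|x|^2)+H(\mu|\nu)\le C\big(I(\mu|\nu)+n\big).
\end{equation}
If $E=\R^p$, then $H(\mu|\nu)\le\e^{Cn}I(\mu|\nu)$. If $E=\T^p$ and $B$ lies in a cube of side $\ell$, then $H(\mu|\nu)\le\e^{C\ell^{D_*}}I(\mu|\nu)$.
\end{lemma}

\begin{proof}
Write $\nu\propto\e^{-\mathcal U}$, so that $\nn^2\mathcal U\ge-2K$.

Let $E=\R^p$. Since $|\nn_i\Phi(x)|\le K+\sum_jJ_{ij}|x_j|$, we have $\<x,\nn\mathcal U(x)\>\ge|x|^2/(2K)-Cn$. Integration by parts gives $\nu(f^2\<x,\nn\mathcal U\>)=p|B|\nu(f^2)+2\nu(f\<x,\nn f\>)$ for $f\in C_c^\infty$. By Young's inequality and density,
\begin{equation}\label{hardy}
\nu(|x|^2f^2)\le C_0\nu(|\nn f|^2)+C_0n\,\nu(f^2),\qquad f\in H^1(\nu),
\end{equation}
for a constant $C_0$ of the same kind as $C$. This bounds the second moments of $\mu$ and $\nu$, and (a) then gives \eqref{crude}. Let $\mathcal B$ be the centred ball of radius $R=\sqrt{2C_0n}$. By \eqref{hardy}, $\nu(f^2)\le2\nu(f^2{\bf 1}_{\mathcal B})+\nu(|\nn f|^2)$. On $\mathcal B$, the function $\mathcal U$ differs from the uniformly convex function $\mathcal U+2K|x|^2$ by at most $2KR^2$. So $\nu(\cdot|\mathcal B)$ has Poincar\'e constant at most $\e^{Cn}$. Subtracting from $f$ its mean on $\mathcal B$, we see that the same is true of $\nu$. Now apply (b).

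Let $E=\T^p$. Then \eqref{crude} follows from (a), since the squared diameter of $E^B$ is at most $C|B|$. Order $B$ lexicographically. For $x,y\in E^B$, let $z^k,\bar z^k$ be obtained from $x,y$ by exchanging their first $k$ coordinates. At most $C\ell^{D-1}$ interacting pairs cross this cut, so
\[
|\mathcal U(x)+\mathcal U(y)-\mathcal U(z^k)-\mathcal U(\bar z^k)|\le C\ell^{D-1}.
\]
The point $z^{k-1}$ is $z^k$ with its $k$-th coordinate replaced by that of $\bar z^k$. The one-site conditional densities of $\nu$ are bounded above and below. Changing variables to $(z^k,\bar z^k)$ and using the Poincar\'e inequality on $\T^p$, we get
\[
2\operatorname{Var}_\nu f\le|B|\sum_k\iint\big(f(z^k)-f(z^{k-1})\big)^2\nu(\d x)\nu(\d y)\le|B|\e^{C\ell^{D-1}}\nu(|\nn f|^2).
\]
Since $n\le C\ell^D$, (b) completes the proof.
\end{proof}

\begin{lemma}\label{dlsi}
For every integer $\ell\ge1$ and every probability measure $\mu$ on $E^\Lambda$,
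\[
H(\mu|\pi)\le\e^{C\ell^{D_*}}I(\mu|\pi)+CN/\ell .
\]
The same inequality holds with $\pi\otimes\mathcal N$ in place of $\pi$.
\end{lemma}

\begin{proof}
By \eqref{crude} we may assume $\ell>r$. For $z\in\{1,\dots,\ell\}^D$, let $S$ consist of the sites $i\in\Lambda$ such that some coordinate of $i+z$ lies in $\{1,\dots,r\}$ modulo $\ell$. Then $S^c=\Lambda\setminus S$ splits into cells $B$, each inside a cube of side $\ell$, and $\pi^x_{S^c}=\bigotimes_B\pi^x_B$. Every factor satisfies
\[
H(\cdot|\pi_B^x)\le\e^{C\ell^{D_*}}I(\cdot|\pi_B^x)+C|x_{\partial B}|^2 .
\]
Indeed, use \eqref{crude} if $|x_{\partial B}|^2>\ell^D$, and the last two assertions of Lemma \ref{box} otherwise. Each site of $S$ borders boundedly many cells. Hence (c) gives
\begin{equation}\label{inner}
\int H(\mu^x_{S^c}|\pi^x_{S^c})\,\mu(\d x)\le\e^{C\ell^{D_*}}I(\mu|\pi)+C\mu(|x_S|^2).
\end{equation}
Next, $\mu_S=\int\mu_S^x\,\mu(\d x)$ and $\pi_S=\int\pi_S^\omega\,\pi(\d\omega)$. By $({\bf H}_1)$,
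\[
I(\mu_S^x|\pi_S^\omega)\le2I(\mu^x_S|\pi_S^x)+2\kappa^2|x_{\partial S}-\omega_{\partial S}|^2 .
\]
The joint convexity of $H$ and \eqref{crude} therefore yield
\begin{equation}\label{outer}
H(\mu_S|\pi_S)\le\iint H(\mu_S^x|\pi_S^\omega)\,\mu(\d x)\pi(\d\omega)\le C\big(I(\mu|\pi)+|S|+(\mu+\pi)(|x_{\partial S}|^2)\big).
\end{equation}
The left-hand sides of \eqref{inner} and \eqref{outer} add up to $H(\mu|\pi)$. A given site belongs to $S\cup\partial S$ for a fraction at most $3rD/\ell$ of the shifts $z$. Average over $z$, and use $(\mu+\pi)(|x|^2)\le C(I(\mu|\pi)+N)$, which is \eqref{crude} for $B=\Lambda$. This proves the first assertion. The second follows from (c) and the Gaussian log-Sobolev inequality.
\end{proof}

\subsection{Proofs of the two theorems}

We treat the two cases together. Let $(P_t)_{t\ge0}$ be the semigroup of \eqref{sde}, or of \eqref{ksde} with $q=0$, and let $\Pi$ be $\pi$ or $\pi\otimes\mathcal N$ accordingly. The couplings in the next proof are those of \cite{ATW,GW}.

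\begin{lemma}\label{coup}
For all probability measures $\mu,\alpha$,
\begin{equation}\label{logH}
H(\mu P_1|\Pi)\le H(\alpha|\Pi)+C\W_2(\mu,\alpha)^2,
\end{equation}
and, if $H(\mu|\Pi)<\infty$,
\begin{equation}\label{rlsi}
I(\mu P_1|\Pi)\le C\big(H(\mu|\Pi)-H(\mu P_1|\Pi)\big).
\end{equation}
Moreover, if $\d X_t=(-\nn U(X_t)+e_t)\,\d t+\sqrt2\,\d W_t$ with $e$ progressively measurable, then
\begin{equation}\label{logH2}
H(\Law_{X_1}|\pi)\le H(\alpha|\pi)+C\W_2(\Law_{X_0},\alpha)^2+C\,\E\int_0^1|e_t|^2\,\d t .
\end{equation}
\end{lemma}

\begin{proof}
On a torus we work with lifts. To prove \eqref{logH2}, choose $\zeta_0$ such that $(X_0,X_0+\zeta_0)$ is an optimal coupling of $\Law_{X_0}$ and $\alpha$, independent of $W$. Solve
\[
\zeta_t'=\nn U(X_t)-\nn U(X_t+\zeta_t)-(2K+1)|\zeta_0|\,\zeta_t/|\zeta_t|
\]
until $\zeta$ vanishes, and put $\zeta=0$ afterwards. As $\nn^2U\ge-2K$, the norm $|\zeta_t|$ decreases at speed at least $|\zeta_0|$, so $\zeta_1=0$. Thus $X+\zeta$ starts from $\alpha$, ends at $X_1$, and solves \eqref{sde} with an extra drift $u$ satisfying $|u_t|\le|e_t|+C|\zeta_0|$. By Girsanov's theorem, its law on path space has entropy at most $H(\alpha|\pi)+\frac14\E\int_0^1|u_t|^2\d t$ relative to the stationary solution. This gives \eqref{logH2}, and \eqref{logH} for \eqref{sde}.

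For \eqref{ksde}, let $\zeta$ be the cubic polynomial such that $(\zeta_0,\zeta_0')$ is the initial displacement and $\zeta_1=\zeta_1'=0$. Then $(X+\zeta,Y+\zeta')$ solves \eqref{ksde} with the extra force
\[
u=\zeta''+\zeta'+\nn U(X+\zeta)-\nn U(X),\qquad |u|\le C|(\zeta_0,\zeta_0')|,
\]
and \eqref{logH} follows in the same way.

For deterministic initial points $z,z'$, the same couplings and H\"older's inequality give
\[
(P_1g(z'))^b\le P_1(g^b)(z)\exp\Big(\frac{Cb|z-z'|^2}{b-1}\Big),\qquad b>1,
\]
for measurable $g$ bounded above and below by positive constants. Take $b=1+s|z-z'|$ with $s>0$. Then $\log P_1g$ is Lipschitz. Letting $z'\to z$ and optimising in $s$, we find
\[
|\nn P_1g|^2/P_1g\le C\big(P_1(g\log g)-P_1g\log P_1g\big)\quad\text{a.e.}
\]
Integrate against $\Pi$. The result extends to all densities $g$ of finite entropy, by applying it to $g\wedge k+1/k$ and using the lower semicontinuity of $I$. Finally, the adjoint of $P_1$ in $L^2(\Pi)$ is $P_1$ for \eqref{sde}, and is the conjugate of $P_1$ by $(x,y)\mapsto(x,-y)$ for \eqref{ksde}. This proves \eqref{rlsi}.
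\end{proof}

\begin{lemma}\label{iter}
Let $(\mu_k)_{k\ge0}$ be probability measures with $\W_2(\mu_0,\Pi)^2\le MN$ and $\W_2(\mu_{k+1},\mu_kP_2)^2\le\vv N$ for all $k$. Then, for every integer $\ell\ge1$ and $\Gamma=\e^{C\ell^{D_*}}$,
\[
H(\mu_kP_2|\Pi)\le CN\big(M\e^{-k/\Gamma}+\ell^{-1}+\Gamma\vv\big),\qquad k\ge0 .
\]
\end{lemma}

\begin{proof}
Put $h_k=H(\mu_kP_1|\Pi)$ and $h_k'=H(\mu_kP_2|\Pi)\le h_k$. By \eqref{logH}, $h_0\le CMN$ and $h_{k+1}\le h_k'+C\vv N$. By Lemma \ref{dlsi} and \eqref{rlsi}, $h_k'\le(\Gamma-1)(h_k-h_k')+CN/\ell$. Hence
\[
h_{k+1}\le(1-\Gamma^{-1})h_k+CN\big((\ell\Gamma)^{-1}+\vv\big),
\]
and it remains to iterate.
\end{proof}

Let $Z^{(\dd)}$ denote the scheme \eqref{em} or \eqref{kem}. Let $e_t$ be its drift at time $t$ minus the exact drift evaluated at $Z^{(\dd)}_t$.

\begin{lemma}\label{mom}
Under the assumptions of Theorem \ref{thm1} or Theorem \ref{thm2}, for $\dd\le\dd_0$ and $t\ge0$,
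\[
\E|Z^{(\dd)}_t|^2\le CN,\qquad\E|e_t|^2\le C\dd N,\qquad\W_2\big(\Law_{Z^{(\dd)}_{t+2}},\Law_{Z^{(\dd)}_t}P_2\big)^2\le C\dd N .
\]
\end{lemma}

\begin{proof}
Consider \eqref{em} with $E=\R^p$. Directly from the definition of $G_i$,
\begin{gather*}
\<z,G_i(z)\>\ge a|z|^2-K,\qquad|G_i(z)|\le C\dd^{-1/4}(1+|z|),\\
|G_i(z)-\nn V_i(z)|\le C\dd^{1/2}(1+|z|)^{3q+1}.
\end{gather*}
In particular, $|z-\dd G_i(z)|^2\le(1-2a\dd+C\dd^{3/2})|z|^2+C\dd$. Let $s=6q+2$, $\xi=X^{(\dd)}_{k\dd}$ and $M_k=\max_i\|\xi_i\|_{L^s}$. Since $\|\nn_i\Phi(\xi)\|_{L^s}\le K+\kappa M_k$ and $a-\kappa=1/K$, Minkowski's inequality gives, for small $\dd$,
\[
\|\xi_i+\dd b_i^{(\dd)}(\xi)\|_{L^s}^2\le(1-\dd/K)M_k^2+C\dd .
\]
For random vectors with $\E(\eta'|\eta)=0$ one has $\|\eta+\eta'\|_{L^s}^2\le\|\eta\|_{L^s}^2+(s-1)\|\eta'\|_{L^s}^2$, as is seen by differentiating $u\mapsto\|\eta+u\eta'\|_{L^s}^2$ twice. Therefore $M_{k+1}^2\le(1-\dd/K)M_k^2+C\dd$, and $\sup_kM_k\le C$. It follows that $\|X^{(\dd)}_{t,i}-X^{(\dd)}_{t_\dd,i}\|_{L^s}\le C\sqrt\dd$. The first two assertions now follow from $({\bf H}_1)$, $({\bf H}_2)$ and H\"older's inequality. On the torus they are immediate.

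Consider \eqref{kem} with $E=\R^p$, and let $\mathcal V=U-\min U+\frac14(|x+y|^2+|y|^2)$. We have $\<x,\nn U\>\ge|x|^2/(2K)-CN$, so a minimiser of $U$ has squared norm at most $CN$. Thus $C^{-1}|z|^2\le\mathcal V(z)\le C(|z|^2+N)$, and $\nn\mathcal V$ is $C$-Lipschitz. The derivative of $\mathcal V$ along the drift of \eqref{ksde} is
\[
-\tfrac12\<x,\nn U(x)\>-\tfrac12|y|^2\le-\mathcal V/C+CN .
\]
By Taylor's formula, $\E\mathcal V(Z^{(\dd)}_{(k+1)\dd})\le(1-\dd/C+C\dd^2)\E\mathcal V(Z^{(\dd)}_{k\dd})+C\dd N$. On the torus the same inequality holds for $\mathcal V=|y|^2$. This gives the first assertion, and the second follows because the drift is Lipschitz.

In both cases the exact drift is one-sided Lipschitz with constant $C$. So the third assertion follows from the second by synchronous coupling and Gronwall's inequality.
\end{proof}

\begin{proof}[Proofs of Theorem \ref{thm1} and Theorem \ref{thm2}]
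For $t\ge2$, write $t=t_0+2k+2$ with $t_0\in[0,2)$, and set $\alpha_t=\Law_{Z^{(\dd)}_{t-2}}P_2$. By Lemma \ref{mom}, $\W_2(\Law_{Z^{(\dd)}_t},\alpha_t)^2\le C\dd N$. By Lemma \ref{mom} and \eqref{crude}, Lemma \ref{iter} applies to the laws of $Z^{(\dd)}_{t_0+2j}$, $j\ge0$, with $M=C$ and $\vv=C\dd$. Let $\ell$ be the largest integer for which $\Gamma\le(t\wedge\dd^{-1})^{1/2}$, or $\ell=1$ if there is no positive one. We obtain $H(\alpha_t|\Pi)\le CN\mathcal R(\dd,t)$. In the kinetic case this is Theorem \ref{thm2}.

In the overdamped case, apply \eqref{logH2} on $[t-1,t]$, with $\alpha=\alpha_{t-1}$ if $t\ge3$ and $\alpha=\pi$ otherwise. This gives \eqref{up}. The chain is strong Feller, has positive transition densities, and has bounded moments when started from $0$. By the theorems of Krylov--Bogoliubov and Doob, its law converges to a unique invariant measure. The bound on $H(\pi^{(\dd)}|\pi)$ follows by lower semicontinuity.
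\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{sec3}

We choose, in this order, a small $\vv>0$, large $\beta$ and $C_1$, and a large integer $\lambda$. Then $\dd$ is taken small. In this section $c,C$ and the constants in $O(\cdot)$ depend on none of these parameters. For a function $f$ on $\T$, $\<f\>$ is its mean. Set
\[
m=2\lceil C_1\log(1/\dd)\rceil,\qquad L=2\lceil m^{4/3}\rceil ,
\]
and define the integer $n$ and the numbers $\vartheta,\gamma$ by
\begin{equation}\label{par}
\vartheta:=2^n\dd^2\lambda^5L^3\in[1,2),\qquad\gamma:=2^{-n}L^{-3/2}=\dd^2\lambda^5L^{3/2}/\vartheta .
\end{equation}
Then $n\le m$, and $n\to\infty$ as $\dd\to0$.

Take discrete three-dimensional tori $B_0,\dots,B_n$. The end blocks $B_0,B_n$ have side $L$, and the others have side $m$. So $N\le3L^3$. In a block $B_j$ of side $l$, with coordinates in $[-l/2,l/2)$, consider the squares
\[
S_j^-=\{0\}\times[-m/2,m/2)^2,\qquad S_j^+=\{-l/2\}\times[-m/2,m/2)^2 .
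\]
For $i\in S_j^+$, let $i'\in S_{j+1}^-$ have the same last two coordinates. Fold each coordinate by $k\mapsto2k$ for $k\ge0$ and $k\mapsto-2k-1$ for $k<0$, and place the resulting cubes in a row along the first axis. This identifies $\Lambda=\bigcup_jB_j$ with a subset of $\Z^3$ in which neighbours in a block, as well as the pairs $i,i'$, are at distance at most two.

Let $w(s)=\cos s+\sin2s+c_0$, with $c_0$ such that $\<\e^{-w}\>=1$, and let $\varsigma=\<\e^w\>$. The maps
\[
\phi(s)=\int_0^s\e^{-w(\lambda u)}\,\d u,\qquad\psi(s)=\varsigma^{-1}\int_0^s\e^{w(\lambda u)}\,\d u
\]
are diffeomorphisms of $\T$ which fix the multiples of $2\pi/\lambda$. Write $\varphi_i=\phi(x_i)$, and let $M(B)=|B|^{-1}\sum_{i\in B}\e^{\ii\varphi_i}$, where $\ii=\sqrt{-1}$. Define
\begin{align*}
U_0(\varphi)&=-\beta\sum_{j=0}^n\ \sum_{\text{edges }\{i,k\}\text{ of }B_j}\cos(\varphi_i-\varphi_k)-\frac1m\sum_{j=0}^{n-1}\sum_{i\in S_j^+}\cos(\varphi_i-2\varphi_{i'}),\\
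U(x)&=U_0(\varphi)-\Re M(B_n)+\sum_{i\in\Lambda}w(\lambda x_i).
\end{align*}
Once the parameters are fixed, $U$ has the form and the derivative bounds stated in Theorem \ref{thm3}. In the coordinates $\varphi$, the measure $\pi$ has density proportional to $\exp(-U_0+\Re M(B_n))$. The function $U_0$ is unchanged when every block $B_j$ is rotated by the angle $2^{n-j}s$.

We write $O_*(b)$ for a quantity bounded by $C'N^{C'}b$, where $C'$ may depend on $\vv,\beta,C_1,\lambda$ but not on $\dd$. Thus $O_*(\dd^s)\to0$ for each $s>0$. Measures are identified with their densities, and $\dv_\nu F:=\nu^{-1}\dv(\nu F)$.

\subsection{The phase of the gear train}

Let $Z_j=|B_j|^{-1}\sum_{i\in B_j}\e^{\ii\psi(x_i)}$ and
\[
\mathcal G_s=\big\{1-|Z_j|<s^2\text{ for all }j\le n,\ \ |Z_j-Z_{j+1}^2|<s\text{ for all }j<n\big\}.
\]

\begin{lemma}\label{rigid}
If $\beta,C_1,\lambda$ are large enough, then $\pi(\mathcal G_\vv^c)\le\dd^{100}$ for small $\dd$.
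\end{lemma}

\begin{proof}
Let $\vv_1=(\vv/20)^4$. Call $B_j$ \emph{ordered} if $|M(B_j)|\ge1-\vv_1$ and $|M(S_j^\pm)-M(B_j)|\le\vv_1$.

Consider first the XY model at inverse temperature $\beta$ on a single torus $B$ of even side $l\ge m$, with spins $\sigma_i=\e^{\ii\varphi_i}\in\R^2$. The Gaussian domination bound of Fr\"ohlich, Simon and Spencer \cite{FSS} states that, for $h:B\to\R^2$ with zero sum and the graph Laplacian $\Delta$,
\begin{equation}\label{GD}
\E\,\e^{\<h,\sigma\>}\le\exp\Big(\frac1{2\beta}\<h,(-\Delta)^{-1}h\>\Big).
\end{equation}
The eigenvalues $\mathcal E(\xi)$ of $-\Delta$, with $\xi\in(2\pi\Z/l)^3\cap(-\pi,\pi]^3$, are comparable to $|\xi|^2$. So $\sum_{\xi\ne0}\mathcal E(\xi)^{-1}\le Cl^3$. Let $b=\frac\beta2\min_{\xi\ne0}\mathcal E(\xi)\ge c\beta l^{-2}$. Averaging \eqref{GD} over a centred Gaussian $h$ with covariance $b$ times the projection onto the zero-sum fields, we get
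\[
\E\exp\Big(\frac b2l^3\big(1-|M(B)|^2\big)\Big)\le\prod_{\xi\ne0}\Big(1-\frac b{\beta\mathcal E(\xi)}\Big)^{-1}\le\e^{Cbl^3/\beta}.
\]
For large $\beta$, the event $|M(B)|<1-\vv_1$ thus has probability at most $\e^{-c\beta\vv_1m}$.

Next take $h=m^{-2}{\bf 1}_S-l^{-3}$, where $S$ is one of the squares. For $\xi\ne0$ its Fourier transform has modulus $\tau(\xi')\le1$, where $\xi'=(\xi_2,\xi_3)$ and $l^{-2}\sum_{\xi'}\tau(\xi')^2=m^{-2}$. Summing over $\xi_1$ and then splitting at $|\xi'|=1/m$,
\[
\<h,(-\Delta)^{-1}h\>\le\frac C{l^2}\sum_{\xi'}\frac{\tau(\xi')^2}{|\xi'|+1/l}\le\frac Cm .
\]
By \eqref{GD}, the event $|M(S)-M(B)|>\vv_1$ has probability at most $4\e^{-c\beta\vv_1^2m}$.

Now let $\pi_0\propto\e^{-U_0}\d\varphi$, so that $\pi\le\e^2\pi_0$. Given the other blocks, the $\pi_0$-law of $B_j$ has density at most $\e^{4m}$ with respect to the XY model. For large $\beta$, each block is therefore ordered except with $\pi_0$-probability $\e^{-m}$.

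Suppose that all blocks are ordered, and let $\alpha_j=\arg M(B_j)$. The mean of $|\e^{\ii\varphi_i}-\e^{\ii\alpha_j}|^2$ over $S_j^\pm$ is at most $4\vv_1$. Hence
\[
\Big|\frac1m\sum_{i\in S_j^+}\cos(\varphi_i-2\varphi_{i'})-m\cos(\alpha_j-2\alpha_{j+1})\Big|\le6m\sqrt{\vv_1}.
\]
Rotate $B_k$ by $2^{j-k}s$ for all $k\le j$. This circle action preserves Lebesgue measure, orderedness, and every term of $U_0$ except the sum just displayed. It shifts $\alpha_j-2\alpha_{j+1}$ by $s$. Conditionally on an ordered orbit, the event $|\alpha_j-2\alpha_{j+1}|\ge\vv/2$ thus has probability at most
\[
\frac{4\pi}\vv\exp\big(m(\cos(\vv/2)-\cos(\vv/4)+12\sqrt{\vv_1})\big)\le\frac{4\pi}\vv\e^{-m\vv^2/20}.
\]
Finally, $|Z_j-M(B_j)|\le2\pi/\lambda\le\vv_1$. A union bound over $j$ proves the lemma for large $C_1$.
\end{proof}

Define the vector field $v$ by $v_i=\gamma^22^{n-j}\psi'(x_i)$ for $i\in B_j$. Let $v^0$ be $v$ with the components outside $B_0$ set to zero, and let
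\[
A_k(x)=L^{-3}\sum_{i\in B_n}\e^{\ii kx_i},\qquad k=1,2 .
\]

\begin{lemma}\label{phase}
There is a smooth map $\Theta:\mathcal G_{3\vv}\to\T$, with first and second derivatives $O_*(\gamma)$, such that on $\mathcal G_{3\vv}$
\[
|A_k-\e^{\ii k\Theta}|\le C\vv,\qquad|\nn\Theta-v^0|+|v-v^0|\le C\vv\gamma,\qquad\dv_\pi v=-\frac{\gamma^2}\varsigma\big(\sin\Theta+O(\vv)\big).
\]
\end{lemma}

\begin{proof}
Let $z_0=Z_0/|Z_0|$, and let $z_{j+1}$ be the square root of $z_j$ nearest to $Z_{j+1}$. We claim that $|z_j-Z_j|\le10\vv$. This holds for $j=0$. If it holds for $j$, then $|z_{j+1}-Z_{j+1}|\,|z_{j+1}+Z_{j+1}|\le13\vv$. The second factor is at least $1$, hence at least $2-13\vv$, and the claim follows for $j+1$. So the $z_j$ are smooth. Define $\Theta$ by $\e^{\ii\Theta}=z_n$.

The mean of $|\e^{\ii\psi(x_i)}-Z_n|^2$ over $B_n$ is $1-|Z_n|^2\le18\vv^2$, and $\phi,\psi$ are within $2\pi/\lambda$ of the identity. This gives the bound on $A_k$, and also $|M(B_n)-\e^{\ii\Theta}|\le C\vv$.

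Since $2^n\Theta=\arg Z_0$, the derivatives of $\Theta$ are $O_*(2^{-n})=O_*(\gamma)$. They vanish outside $B_0$, and
\[
\partial_i\Theta=v^0_i\,\frac{\cos(\psi(x_i)-\arg Z_0)}{|Z_0|},\qquad v_i^0=\gamma L^{-3/2}\psi'(x_i),\qquad i\in B_0 .
\]
The mean of $(1-\cos(\psi(x_i)-\arg Z_0))^2$ over $B_0$ is at most $2(1-|Z_0|)$. So $|\nn\Theta-v^0|\le C\vv\gamma$. Also $|v-v^0|^2\le C\gamma^2(m^3/L^3+4^{-n})=o(\gamma^2)$.

Finally, $\phi'\psi'=1/\varsigma$. In the coordinates $\varphi$, the field $v$ is therefore constant, equal to $\gamma^22^{n-j}/\varsigma$ on $B_j$, and it annihilates $U_0$. Thus $\dv_\pi v=-\gamma^2\varsigma^{-1}\Im M(B_n)$.
\end{proof}

\subsection{The current generated by the scheme}

Let $Q$ be the transition kernel of the EM scheme, and let $\mathcal L=\Delta-\nn U\cdot\nn$. Put
\begin{gather*}
U_1=\tfrac12\Delta U-\tfrac14|\nn U|^2,\qquad U_2=\tfrac12\big(\Delta^2U-2\nn U\cdot\nn\Delta U+\nn^2U[\nn U,\nn U]\big),\\
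F=-\tfrac13\nn^2U\,\nn U_1+\nn\big(\tfrac16\mathcal LU_1-\tfrac13U_2\big).
\end{gather*}
Let $\tilde U=U+\dd U_1$ and $\tilde\pi\propto\e^{-\tilde U}$, so that $\tilde\pi/\pi=1+O_*(\dd)$. Below, $\|\cdot\|$ is the norm of $L^2(\tilde\pi)$. Consider one step
\[
X_s=X_0-s\nn U(X_0)+\sqrt2\,W_s,\qquad0\le s\le\dd,\qquad\Law_{X_0}=\tilde\pi .
\]
Its density $\rho_s$ satisfies
\begin{equation}\label{cont}
\partial_s\rho_s=-\dv(\rho_su_s),\qquad u_s(y):=-\E(\nn U(X_0)|X_s=y)-\nn\log\rho_s(y).
\end{equation}

\begin{lemma}\label{current}
Uniformly in space, and together with any fixed number of space derivatives,
\[
\rho_s/\tilde\pi=1+O_*(\dd^2),\qquad F^\dd:=\frac1{\dd^3\tilde\pi}\int_0^\dd\rho_su_s\,\d s=F+O_*(\dd).
\]
\end{lemma}

\begin{proof}
Fix $y$, let $\eta$ be a centred Gaussian vector with covariance $2sI$, and put
\[
S(\eta)=\tilde U(y)-\tilde U(y+\eta)+\tfrac12\eta\cdot\nn U(y+\eta)-\tfrac s4|\nn U(y+\eta)|^2 .
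\]
Expanding the square in the Gaussian transition density gives, for smooth $f$,
\[
\frac{\rho_s(y)}{\tilde\pi(y)}=\E\e^{S(\eta)},\qquad\E(f(X_0)|X_s=y)=\frac{\E(\e^{S(\eta)}f(y+\eta))}{\E\e^{S(\eta)}} .
\]
We have $|S|\le C'(\sqrt N|\eta|+N\dd)$, and each derivative of $S$ in $(y,\eta)$ is $O_*(1+|\eta|)$. So these expectations can be expanded as $(1+s\Delta+\frac12s^2\Delta^2)$ applied to the integrand at $\eta=0$, with a remainder $O_*(\dd^3)$. In particular $\rho_s/\tilde\pi=1+O_*(\dd)$.

Write $\e^{-S}\Delta\e^S=\mathcal D+k$, with $\mathcal D=\Delta+2\nn S\cdot\nn$ and $k=\Delta S+|\nn S|^2$. The quotient above becomes
\[
f+s\mathcal Df+\tfrac12s^2\big(\mathcal D^2f+2\nn k\cdot\nn f\big)+O_*(\dd^3),
\]
when the derivatives of $f$ are $O_*(1)$. At $\eta=0$,
\[
2\nn S=-\nn U-s\nn^2U\nn U-2\dd\nn U_1,\quad\nn^2S=O_*(\dd),\quad\nn\Delta S=\tfrac12\nn\Delta U+O_*(\dd).
\]
Since $2\nn U_1=\nn\Delta U-\nn^2U\nn U=\mathcal L\nn U$, the quotient equals
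\[
f+s\mathcal Lf+2s(s-\dd)\nn U_1\cdot\nn f+\tfrac12s^2\big(\Delta^2f-2\nn U\cdot\nn\Delta f+\nn^2f[\nn U,\nn U]\big)+O_*(\dd^3).
\]
For $f=\nn U$, the bracket is $2\nn U_2+4\nn^2U\nn U_1$. Consequently
\begin{equation}\label{us}
u_s=(\dd-2s)\nn U_1-s^2\nn U_2-(4s^2-2s\dd)\nn^2U\nn U_1-\nn\log(\rho_s/\tilde\pi)+O_*(\dd^3).
\end{equation}
Thus $u_s=O_*(\dd)$, and \eqref{cont} gives $\rho_s/\tilde\pi=1+O_*(\dd^2)$. Using \eqref{us} and \eqref{cont} once more,
\[
\rho_s/\tilde\pi=1-s(\dd-s)\mathcal LU_1+O_*(\dd^3).
\]
Insert this in \eqref{us} and integrate over $[0,\dd]$. The first term integrates to zero, and the next three give $\dd^3F$.
\end{proof}

The next lemma shows that $F$ exerts a net torque on the first block.

\begin{lemma}\label{torque}
If $\lambda$ is large enough, then $\dd^2(|F|+|F^\dd|)\le C\gamma$ and
\[
\Big\||v^0|^2-\frac{\gamma^2}\varsigma\Big\|+\Big\|\dd^2F\cdot v^0+\frac{\vartheta\gamma^2}{4\varsigma}\Big\|\le C\vv\gamma^2 .
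\]
\end{lemma}

\begin{proof}
Each component $F_i$ is a sum of boundedly many products of partial derivatives of $U$, of total order five. A derivative of order $k\ge1$ of $U-\sum_iw(\lambda x_i)$ is $O(\beta\lambda^{k-1})$. Hence, for $\lambda\ge\beta$,
\[
F_i=\lambda^5\big(\mathsf f(\lambda x_i)+O(\beta/\lambda)\big),
\]
where $\mathsf f$ is the field $F$ of the one-dimensional potential $w$. The first assertion follows from \eqref{par}. Derivatives have zero mean, so
\[
\<\mathsf f\>=-\tfrac16\<w''(w'''-w'w'')\>=\tfrac16\<w'(w'')^2\>=\tfrac16\big(-2+\tfrac12\big)=-\tfrac14 .
\]
Under $\pi$, the conditional density of $x_i$ given the other spins is $\e^{-w(\lambda x_i)}$ times a function whose logarithm is $C\beta$-Lipschitz. For a fixed continuous $g$ on $\T$, the conditional mean of $g(\lambda x_i)$ is therefore $\<g\e^{-w}\>+O(\beta/\lambda)$. Expanding the square,
\[
\Big\|L^{-3}\sum_{i\in B_0}g(\lambda x_i)-\<g\e^{-w}\>\Big\|^2=O(L^{-3}+\beta/\lambda).
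\]
Take $g=\e^{2w}/\varsigma^2$ and $g=\mathsf f\e^w/\varsigma$, and recall that $\dd^2\lambda^5L^{3/2}=\vartheta\gamma$.
\end{proof}

We cannot use any mixing property of the system. The following energy estimate takes its place. Let $\mu_k=\tilde\pi Q^k=g_k\tilde\pi$ and
\[
k_*=\lceil(\dd\gamma^2)^{-1}\rceil,\qquad\bar g=\frac1{k_*}\sum_{k<k_*}g_k,\qquad\bar\mu=\bar g\tilde\pi .
\]

\begin{lemma}\label{energy}
We have $\|g_k\|\le C$ for $k\le k_*$, and $\|\nn\bar g\|\le C\gamma$.
\end{lemma}

\begin{proof}
Let $h(y)=\E(g_k(X_0)|X_\dd=y)$ and $\varrho=\rho_\dd/\tilde\pi$. Then $g_{k+1}=\varrho h$ and, by \eqref{cont}, $\varrho=1-\dd^3\dv_{\tilde\pi}F^\dd$. Work with lifts to $\R^N$, and put $T=X_0-\dd\nn U(X_0)$. Differentiating the Gaussian kernel,
\[
\nn h=\frac1{2\dd}\operatorname{Cov}(g_k(X_0),T|X_\dd),\qquad\operatorname{Cov}(T|X_\dd)=2\dd I+4\dd^2\nn^2\log\rho_\dd\le4\dd I .
\]
Thus $\dd|\nn h|^2\le\operatorname{Var}(g_k(X_0)|X_\dd)$, and
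\[
\tilde\pi\big(\varrho(h^2+\dd|\nn h|^2)\big)\le\|g_k\|^2 .
\]
Now write $\varrho^2=\varrho+(\varrho-1)+(\varrho-1)^2$. By Lemma \ref{torque},
\[
\tilde\pi\big((\varrho-1)h^2\big)=2\dd^3\tilde\pi(h\nn h\cdot F^\dd)\le\tfrac14\dd\|\nn h\|^2+C\dd\gamma^2\|h\|^2 .
\]
Also $(\varrho-1)^2+|\nn\varrho|^2=O_*(\dd^6)\le\dd\gamma^2$. Combining these estimates,
\[
\|g_{k+1}\|^2+\tfrac18\dd\|\nn g_{k+1}\|^2\le(1+C\dd\gamma^2)\|g_k\|^2 .
\]
As $g_0=1$, we obtain $\|g_k\|\le C$ for $k\le k_*$ and $\dd\sum_{k\le k_*}\|\nn g_k\|^2\le C$. The bound on $\nn\bar g$ follows by convexity.
\end{proof}

\begin{lemma}\label{weak}
For smooth $f,g$,
\begin{align*}
\dd^{-1}\tilde\pi\big(g(Qf-f)\big)&=-\pi(\nn g\cdot\nn f)+\dd^2\pi(gF\cdot\nn f)\\
&\quad+O_*(\dd^{1/2})\big(\|\nn g\|+\dd^2\|g\|\big)\big(\|\nn f\|+\|\Delta f\|\big).
\end{align*}
\end{lemma}

\begin{proof}
By It\^o's formula, the left-hand side is
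\[
\frac1\dd\int_0^\dd\E\big(g(X_0)(\Delta f(X_s)-\nn U(X_0)\cdot\nn f(X_s))\big)\,\d s .
\]
Given $W_s$, for $b\in[0,1]$ the point $X_0+b(X_s-X_0)$ is a diffeomorphic image of $X_0$. Its density with respect to $\tilde\pi$ is at most $\exp(C'N\dd+C'\sqrt N|W_s|)$. Integrating $\nn g$ along the segment gives $\E|g(X_s)-g(X_0)|^2=O_*(\dd)\|\nn g\|^2$. So $g(X_0)$ may be replaced by $g(X_s)$ within the stated error. After this replacement and an integration by parts, the expectation equals $\int(gu_s-\nn g)\cdot\nn f\,\rho_s\,\d y$. Lemma \ref{current} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $\chi$ be a product of smooth cut-off functions of the quantities $|Z_j|^2$ and $|Z_j-Z_{j+1}^2|^2$, with values in $[0,1]$, equal to $1$ on $\mathcal G_\vv$ and supported in $\mathcal G_{3\vv}$. Its first and second derivatives are $O_*(1)$. By Lemma \ref{rigid}, they and $1-\chi$ have $L^2$-norm $O_*(\dd^{50})$, which is negligible since $\gamma\ge\dd^2$.

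Apply Lemma \ref{weak} with $g=\bar g$ and $f=\chi\sin\Theta$. The left-hand side telescopes, and $\|\nn f\|+\|\Delta f\|=O_*(\gamma)$. By Lemma \ref{energy},
\[
\gamma^2(\mu_{k_*}-\mu_0)(f)=-\pi(\nn\bar g\cdot\nn f)+\dd^2\pi(\bar gF\cdot\nn f)+o(\gamma^2).
\]
In the first term, replace $\nn f$ by $\chi\cos\Theta\,v$. By Lemmas \ref{phase} and \ref{energy}, this costs $O(\vv\gamma^2)$. Integrating by parts and using Lemmas \ref{phase} and \ref{torque},
\begin{align*}
-\pi(\nn\bar g\cdot\nn f)&=\pi\big(\bar g\chi(\cos\Theta\,\dv_\pi v-\sin\Theta\,v\cdot\nn\Theta)\big)+O(\vv\gamma^2)\\
&=-\frac{\gamma^2}\varsigma\bar\mu\big(\chi(\cos\Theta\sin\Theta+\sin\Theta)\big)+O(\vv\gamma^2).
\end{align*}
In the second term, replace $\nn f$ by $\chi\cos\Theta\,v^0$. Lemma \ref{torque} gives
\[
\dd^2\pi(\bar gF\cdot\nn f)=-\frac{\vartheta\gamma^2}{4\varsigma}\bar\mu(\chi\cos\Theta)+O(\vv\gamma^2).
\]
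By Lemmas \ref{rigid} and \ref{energy}, $\mu_k(\mathcal G_\vv^c)\le C\dd^{50}$ for $k\le k_*$. So Lemma \ref{phase} turns these identities into
\begin{equation}\label{balance}
\varsigma(\mu_{k_*}-\mu_0)(\Im A_1)+\bar\mu\Big(\Im A_1+\frac12\Im A_2+\frac\vartheta4\Re A_1\Big)=O(\vv).
\end{equation}

The equilibrium values do not satisfy this relation. The symmetry $\varphi\mapsto-\varphi$ of $\pi$ gives $\pi(\Im A_1)=O(\vv)$ and $\pi(\Im A_2)=O(\vv)$. Under $\pi_0$, the law of $M(B_n)$ is rotation invariant, and its modulus is at least $1-\vv$ with probability $1-o(1)$. Hence
\[
\pi(\Re A_1)=\frac{\<\cos\cdot\,\e^{\cos}\>}{\<\e^{\cos}\>}+O(\vv)\ge0.4 .
\]
Let $\eta$ be the maximum of $|\mu_k(A_j)-\pi(A_j)|$ over $k\le k_*$ and $j=1,2$. Since $\vartheta\in[1,2)$, \eqref{balance} yields $0.1\le C\eta+C\vv$. We fix $\vv$ so small that $\eta\ge c$ follows. This also fixes $\beta,C_1$ and $\lambda$ as universal constants.

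Now $\|\mu_k-\pi Q^k\|_{\rm var}\le\|\tilde\pi-\pi\|_{\rm var}=o(1)$, $k_*\dd\le\dd^{-4}$ and $|B_n|\ge N/3$. This proves (i), with $B=B_n$ and with the one-site function equal to $\frac12\cos(j\,\cdot)$ or $\frac12\sin(j\,\cdot)$ for some $j\in\{1,2\}$. Finally,
\[
\|\pi Q^k-\pi\|_{\rm var}\le\|(\pi-\pi^{(\dd)})Q^k\|_{\rm var}+\|\pi^{(\dd)}-\pi\|_{\rm var}\le2\|\pi^{(\dd)}-\pi\|_{\rm var}.
\]
Together with (i) and Pinsker's inequality, this proves (ii).
\end{proof}

\end{document}
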